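# A Polynomial-Time Learning Algorithm Producing Nearly Sparsest Kernel Expansions and ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a learning algorithm for regression whose output is a short linear combination of kernel sections. It applies to Sobolev-type kernels on a compact manifold, and to ReLU networks with one hidden layer on a sphere of fixed dimension. The algorithm has three properties. First, its running time is polynomial in the sample size $m$, whatever the number of terms. Second, for every $k$ and every fixed $\varepsilon>0$, it uses at most $(1+\varepsilon)k$ terms. Third, up to a constant factor, its squared error is at most that of the best $k$-term expansion with polynomially bounded coefficients, plus $k\log m/m$. For ReLU networks this rate is minimax optimal when $3\le k\le m^{1-c}$. We need no separation of the centers, no sign condition and no restricted eigenvalue condition.

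**Keywords:** learning theory, sparsity, best subset selection, kernel expansion, ReLU network, local search

## 1 Introduction

This paper gives a *learning algorithm* for regression that matches best subset selection, in learning rate and almost exactly in *sparsity*, and runs in polynomial time.

Our starting point is the algorithm of Guo and Zhou [24], which modifies the kernel projection machine [8] and was developed further in [23]. It produces sparse approximations in terms of empirical eigenfunctions, each of which generally involves all the kernel sections. The last section of [24] points out that this differs from sparsity in the sections themselves, and suggests trying other features. Here we ask for sparsity in the sections, with as few of them as possible.

Let $X$ be an input space with a known probability measure $\nu$. The norm and inner product of $L^2_\nu$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\Theta$ be a compact connected smooth Riemannian manifold without boundary, of dimension $n\ge2$ and with distance $d$. A *kernel* is a function $K:X\times\Theta\to\mathbb R$ whose sections $K_t=K(\cdot,t)$ lie in $L^2_\nu$. We call $t$ the *center* of $K_t$.

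Write $\|\cdot\|_\tau$ for the norm of the Sobolev space $H^\tau(\Theta)$. We assume that for some $\tau>n/2$ and $D\ge2$, all finite sums satisfy

$$
D^{-1}\Big\|\sum_t c_tK_t\Big\|\le\sup_{\|\psi\|_\tau\le1}\sum_tc_t\psi(t)\le D\Big\|\sum_tc_tK_t\Big\|. \tag{1}
$$

This holds for Matérn kernels on spheres and tori (Example 1) and for the even part of the ReLU neuron (Section 6).

The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn independently from an unknown probability measure $\rho$ on $X\times\mathbb R$. Its marginal is $\rho_X$ and its *regression function* is $f_\rho(x)=\mathbb E(y|x)$. We assume that

$$
D^{-1}\le \frac{d\rho_X}{d\nu}\le D,\qquad \mathbb E(y^2|x)\le M^2 . \tag{2}
$$

Thus $|f_\rho|\le M$, and $\|\cdot\|$ is equivalent to the norm of $L^2_{\rho_X}$.

We allow an offset from a fixed finite-dimensional space $U\subset L^2_\nu$ orthogonal to all the sections. For Mercer kernels we take $U=\{0\}$. A function $u+\sum_{i=1}^kc_iK_{t_i}$ with $u\in U$ is said to have $k$ *terms*. Fix any exponent $a>0$ and define the error of best $k$-term approximation by

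$$
E_k=\inf\Big\{\Big\|f_\rho-u-\sum_{i=1}^kc_iK_{t_i}\Big\|:\ u\in U,\ t_i\in\Theta,\ \sum_{i=1}^k|c_i|\le Mm^a\Big\}. \tag{3}
$$

The centers in (3) are free and may be arbitrarily close together. The benchmark set by best subset selection is a squared error of order $E_k^2+M^2k\log m/m$ (see [9] for Gaussian regression). An exhaustive search for the centers takes time exponential in $k$.

Throughout, $C$ and $c$ denote positive constants depending only on $\Theta,\tau,D,a$ and $\dim U$, while $C_\varepsilon$ may also depend on $\varepsilon$. They may change from line to line. The algorithm knows these parameters and $M$.

Running time is counted in real arithmetic operations. We charge unit cost for evaluating $K$, an inner product $\langle K_t,K_{t'}\rangle$ or an orthonormal basis of $U$, for drawing a point from $\nu$, and for listing a point of a net of $\Theta$. Confidence refers to the sample and to these draws.

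Our main result concerns the algorithm described in Section 2.

**Theorem 1.** *Assume (1) and (2). Let $0<\varepsilon\le1$ and $0<\delta<1$. In time $m^{C_\varepsilon}$ the algorithm computes functions $f^{\mathbf z}_1,\dots,f^{\mathbf z}_m$ such that $f_k^{\mathbf z}$ has at most $(1+\varepsilon)k$ terms and, with confidence $1-\delta$,*

$$
\|f_k^{\mathbf z}-f_\rho\|^2\le C_\varepsilon\Big(E_k^2+\frac{M^2k\log(m/\delta)}{m}\Big),\qquad k=1,\dots,m. \tag{4}
$$

The algorithm can also choose the number of terms, without knowing the regularity of $f_\rho$.

**Theorem 2.** *Assume (1) and (2), and let $0<\delta<1$. In time $m^C$ the algorithm computes a function $f^{\mathbf z}$ with $N^{\mathbf z}$ terms such that, with confidence $1-\delta$,*

$$
\|f^{\mathbf z}-f_\rho\|^2+\frac{M^2N^{\mathbf z}\log(m/\delta)}m\le C\inf_{k\ge1}\Big(E_k^2+\frac{M^2k\log(m/\delta)}{m}\Big). \tag{5}
$$

**Remark 1.** Natarajan [31], motivated by radial basis interpolation, proved that sparse approximation is NP-hard for general dictionaries. Under standard complexity assumptions it remains hard when far more than $k$ terms are allowed [20], and there are designs on which efficient sparse estimators miss the benchmark rate [33].

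The general guarantees for the Lasso [6] and for greedy and local search methods [3, 14, 31] depend on restricted eigenvalues or condition numbers. These degenerate here, because nearby sections are almost collinear. Fast rates for continuous dictionaries are known when the centers are separated [10]. Ill-conditioned designs with small treewidth or few outlying eigenvalues are treated in [26, 27].

**Remark 2.** Results on free centers such as [15, 32] give rates over smoothness classes, and do not compare with the best expansion of the given function. Such comparisons are known for trees [7] and for segmented regression in one variable [1]. Ridgelets compress ridge singularities [12], but do not give a network of nearly minimal width. We know of no earlier polynomial-time algorithm with the guarantee of Theorem 1.

Let us illustrate the result with neural networks. Let $X=\mathbb S^n\subset\mathbb R^{n+1}$, $n\ge2$, with the uniform measure $\nu$. A *network of width $k$* is a function $\sum_{i=1}^kc_i(t_i\cdot x)_+$ with $t_i\in\mathbb S^n$. Let $E_k^{\rm net}$ be the distance from $f_\rho$ to the networks of width $k$ with $\sum|c_i|\le Mm^a$.

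**Theorem 3.** *(a) Assume (2), and let $0<\varepsilon\le1$, $0<\delta<1$ and $1\le k\le m$. In time $m^{C_\varepsilon}$ one can compute a network $f$ of width at most $(1+\varepsilon)k+2$ such that, with confidence $1-\delta$,*

$$
\|f-f_\rho\|^2\le C_\varepsilon\Big((E_k^{\rm net})^2+\frac{M^2k\log(m/\delta)}m\Big).
$$

*(b) Let $a\ge2$, $k\ge3$ and $m\ge256k$. For every learning algorithm, efficient or not, there is a measure $\rho$ with $\rho_X=\nu$, $|y|=M$ and $E_k^{\rm net}=0$ for which the output $f$ satisfies, with probability at least $1/3$,*

$$
\|f-f_\rho\|^2\ge c\,\frac{M^2k\log(m/k)}m .
$$

**Remark 3.** Arora et al. [2] gave an exact training algorithm whose running time is exponential in the width, and asked whether this can be avoided in fixed dimension. Froese and Hertrich [22] showed that exact training on arbitrary data is NP-hard already in the plane. Theorem 3 shows that the learning problem becomes tractable, at the optimal rate, under (2) and with an arbitrarily small proportion of extra neurons.

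Work on growing dimension with Gaussian inputs addresses a different regime. The algorithm of [17] takes time exponential in the width, and the polynomial-time algorithms of [16, 34] require positive output weights.

Theorem 2 is proved in Section 5, and Theorems 1 and 3 in Section 6.

## 2 The Algorithm and a General Result

An *$h$-net* is a set $\mathcal N\subset\Theta$ whose points are at least $h$ apart and which comes within $2h$ of every point of $\Theta$. It has at most $Ch^{-n}$ points. We always assume $h\le h_0$. The constants $h_0,b_0$ and $b(\varepsilon)\ge b_0$ are supplied by Lemmas 2 and 5. The constants $\Lambda_\varepsilon$ and $\Lambda$ are fixed in Section 5.

For $S\subset\mathcal N$ let $V_S=\operatorname{span}\{K_t:t\in S\}$. Let $\Pi_S$ and $\Pi_U$ be the orthogonal projections onto $V_S$ and $U$. A *$b$-move* replaces $S$ by $(S\setminus A)\cup B$, where $A,B\subset\mathcal N$ have at most $b$ points each. We use two local searches for a target $F\in L^2_\nu$.

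**Select**$(F,\gamma)$. Start from $S=\mathcal N$. Make $b(1)$-moves that lower

$$
Q_\gamma(S)=\|F-\Pi_SF\|^2+\gamma|S| \tag{6}
$$

by more than $\gamma/2$, until there is none. Return $S$.

**Prune**$(F,k,e)$. Start from $S=\mathrm{Select}(F,e^2/k)$. Make $b(\varepsilon)$-moves that lower

$$
Q^*(S)=\log\big(\|F-\Pi_SF\|^2+e^2\big)+\Lambda_\varepsilon|S|/k \tag{7}
$$

by more than $1/k$, until there is none. Return $S$.

The functional (6) carries the $\ell^0$-penalty of the kernel projection machine, now applied to sections. The logarithm in (7) lets the price of a term rise with the current error. Our general result is deterministic and puts no bound on the coefficients.

**Theorem 4.** *Assume (1). Let $0<\varepsilon\le1$, $F\in L^2_\nu$, $k\ge1$ and $e>0$. Then $\mathrm{Prune}(F,k,e)$ stops after at most $C_\varepsilon|\mathcal N|$ moves. If $\|F-\Pi_TF\|\le e$ for some $T\subset\mathcal N$ with $|T|\le k$, then its output $S$ satisfies*

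$$
|S|\le(1+\varepsilon)k,\qquad \|F-\Pi_SF\|\le C_\varepsilon e .
$$

*The constants do not depend on $\mathcal N$.*

We now describe the learning algorithm. Put $\kappa=\frac12\min\{1,\tau-n/2\}$ and take an $h$-net with $h=\min\{h_0,m^{-(a+1)/\kappa}\}$. The set $\Phi$ of *features* consists of an orthonormal basis of $U$ and an orthonormal basis of $V_B$ for each $B\subset\mathcal N$ with $|B|\le b_0$. Thus we orthonormalize many small Gramian matrices, where [24] uses one large one. Features of this kind appear in [27].

Let $\pi f$ be the truncation of $f$ to $[-M,M]$, and set

$$
L=\Big\lceil8\log\frac{m|\Phi|}\delta\Big\rceil,\qquad q=\sqrt{1-D^{-2}},\qquad m_i=\lfloor(1-q)q^im\rfloor .
$$

Let $J$ be the number of indices $i\ge0$ with $m_i\ge L$, and put $\omega_i=M\sqrt{40L/m_i}$ for $i<J$. Take disjoint batches of sizes $m_0,\dots,m_{J-1}$ from $\mathbf z$. Put $f_J=0$, and perform the following round for $i=J-1,\dots,0$.

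1. For each $(x,y)$ in batch $i$ draw an independent $x'\sim\nu$. For $\phi\in\Phi$ form
$$
\xi_\phi=\pi f_{i+1}(x')\phi(x')+D^{-1}\big(y-\pi f_{i+1}(x)\big)\phi(x). \tag{8}
$$
Average $\xi_\phi$ over each of $L$ disjoint blocks of size $\lfloor m_i/L\rfloor$. Let $\mu_\phi$ be a median of these averages.

2. Start from $F=0$. While some $\phi\in\Phi$ has $|\mu_\phi-\langle F,\phi\rangle|>3\omega_i$, add $\omega_i\operatorname{sgn}(\mu_\phi-\langle F,\phi\rangle)\phi$ to $F$. Stop after at most $m$ such updates.

3. Put $S_i=\mathrm{Select}(F,\Lambda\omega_i^2)$ and $f_i=\Pi_UF+\Pi_{S_i}F$.

The output in Theorem 2 is $f^{\mathbf z}=f_0$.

For Theorem 1, put $F^{\mathbf z}=f^{\mathbf z}-\Pi_Uf^{\mathbf z}$ and run $\mathrm{Prune}(F^{\mathbf z},k,e)$ for $e=2^{-l}\|F^{\mathbf z}\|$, $l=0,\dots,m$. Among the outputs with at most $(1+\varepsilon)k$ points, take the set $S$ of smallest error. Such an output exists by Theorem 4, applied with $l=0$. Define

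$$
f_k^{\mathbf z}=\Pi_Uf^{\mathbf z}+\Pi_SF^{\mathbf z}.
$$

If $F^{\mathbf z}=0$, simply put $f_k^{\mathbf z}=f^{\mathbf z}$.

**Example 1.** Let $X=\Theta$ with normalized volume $\nu$. Let $\{e_i\}$ be an orthonormal basis of Laplace–Beltrami eigenfunctions, in order of increasing frequency. Suppose that

$$
K(x,t)=\sum_i\lambda_ie_i(x)e_i(t),\qquad \lambda_i\asymp i^{-\tau/n},\quad\tau>n .
$$

This is polynomial eigenvalue decay of the kind considered in [24]. Since $\|\sum c_tK_t\|^2=\sum_i\lambda_i^2(\sum_tc_te_i(t))^2$, Weyl's law gives (1). The example includes periodic Matérn kernels, and Matérn kernels restricted to spheres [29].

On a torus, take $f_\rho=K_t$ with Gaussian noise of unit variance. Even in the true Fourier basis, the ideal risk for thresholding is of order $\sum_i\min\{\lambda_i^2,1/m\}\asymp m^{-1+n/(2\tau)}$. Theorem 1 with $\varepsilon=1/2$ gives the rate $\log m/m$ with a single section.

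## 3 Gluing and Separating Cells

This section contains the geometric part of the proof. Write $\tau=j+\sigma$ with $j\in\mathbb N$ and $0\le\sigma<1$. Fix finitely many smooth vector fields that span every tangent space. For a word $\alpha$ of length $|\alpha|$, let $Z^\alpha$ be the corresponding product of these fields. We use the standard equivalent norms

$$
\|\psi\|_\tau^2\asymp\sum_{|\alpha|\le j}\|Z^\alpha\psi\|_\sigma^2,\qquad
\|v\|_\sigma^2=\int v^2+\iint\frac{|v(t)-v(t')|^2}{d(t,t')^{n+2\sigma}}\,dt\,dt',
$$

where the double integral is omitted if $\sigma=0$. Open balls in $\Theta$ are denoted by $\mathbb B(o,r)$.

**Lemma 1.** *(a) If at most $N$ of the functions $v_i$ are nonzero at any point, then $\|\sum v_i\|_\sigma^2\le2N\sum\|v_i\|_\sigma^2$.*

*(b) If $\zeta$ is smooth, $|\zeta|\le1$ and $|\nabla\zeta(t)|\le1/d(t,o)$ for some $o\in\Theta$, then $\|\zeta v\|_\sigma\le C\|v\|_\sigma$.*

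*(c) There are $\vartheta,r_0\in(0,1)$ with the following property. Let $r\le r_0$, and let $\psi\in H^\tau$ vanish on a $\vartheta r$-dense subset of $\mathbb B(o,r)$. Let $\zeta$ be smooth and supported in this ball, with $|\zeta|+r|\nabla\zeta|\le r^{-l}$ for an integer $l\ge1$. If $l+|\beta|\le j$, then $\|\zeta Z^\beta\psi\|_\sigma\le C\|\psi\|_\tau$.*

*Proof.* (a) For each pair $t,t'$, at most $2N$ of the differences $v_i(t)-v_i(t')$ are nonzero. Apply the Schwarz inequality.

(b) We may assume $\sigma>0$. Since $|\zeta(t)-\zeta(t')|\le C\min\{1,d(t,t')/d(t,o)\}$, integration in $t'$ gives

$$
\|\zeta v\|_\sigma^2\le C\|v\|_\sigma^2+C\int v(t)^2d(t,o)^{-2\sigma}dt .
$$

The fractional Hardy inequality [21] states that $\int_{\mathbb R^n}v^2|t|^{-2\sigma}dt\le C\|v\|^2_{H^\sigma(\mathbb R^n)}$ for $0<\sigma<\min\{1,n/2\}$. It applies in charts because $n\ge2$, and bounds the last integral by $C\|v\|_\sigma^2$.

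(c) We follow the usual argument for functions with many zeros [30]. Take normal coordinates and rescale the ball to the unit ball. By the Bramble–Hilbert lemma, which also holds for fractional orders [18], there is a polynomial of degree less than $\tau$ whose $H^\tau$-distance from $\psi$ on this ball is at most $C$ times the top-order seminorm of $\psi$.

By Sobolev embedding, the polynomial obeys the same bound at the zeros of $\psi$. If $\vartheta$ is small, its supremum on the ball is at most twice its supremum on these zeros. So the seminorm controls the full norm. Scaling back gives

$$
\|Z^\alpha\psi\|_{L^2(\mathbb B(o,r))}\le Cr^{\tau-|\alpha|}\|\psi\|_\tau,\qquad|\alpha|\le j .
$$

Hence $v=\zeta Z^\beta\psi$ satisfies $\|v\|_0\le Cr^\sigma\|\psi\|_\tau$ and $\|v\|_1\le Cr^{\sigma-1}\|\psi\|_\tau$. The interpolation inequality $\|v\|_\sigma\le C\|v\|_0^{1-\sigma}\|v\|_1^\sigma$ completes the proof. □

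The next lemma is a Whitney decomposition in which each long annulus around a cluster counts as one cell. Similar cluster structures are used in Sobolev extension theory [19]. The fact that a set of $N$ points has only $O(N)$ significant locations and scales goes back to [11].

**Lemma 2.** *There are constants $h_0,b_0$ such that the following holds for every $h$-net $\mathcal N$ with $h\le h_0$ and every nonempty $P\subset\mathcal N$. There is a family $\mathcal R$ of at most $C|P|$ cells. Each cell $R$ has a nonempty connected open set $\Omega_R$, a set $G_R\subset\mathcal N$ and a smooth function $\eta_R$ supported in $\Omega_R$, with $\sum_R\eta_R=1$. Call two distinct cells adjacent if their sets $\Omega_R$ meet. Then:*

*(i) $P\cap\Omega_R\subset G_R$ and $|G_R|\le b_0$. Each cell is adjacent to at most $C$ others.*

*(ii) A ball of radius $s$ meets at most $C$ sets $\Omega_R$ of diameter at least $s$.*

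*(iii) If $\psi_R\in H^\tau$ and $\psi_R=\psi_{R'}$ on $G_R\cap G_{R'}$ whenever $R,R'$ are adjacent, then*

$$
\Big\|\sum_R\eta_R\psi_R\Big\|_\tau^2\le C\sum_R\|\psi_R\|_\tau^2 .
$$

*Proof.* *Step 1: a cover by balls.* Put

$$
d_t=\operatorname{dist}(t,P),\qquad r(t)=c_0d_t+5h/\vartheta,
$$

where $c_0\le1/100$ and $h_0$ are so small that $2r(t)\le r_0$ everywhere. Choose a maximal set $W\subset\Theta$ for which the balls $\mathbb B(w,r(w)/4)$ are disjoint. As $r$ is $c_0$-Lipschitz, the balls $\mathbb B(w,r(w))$ cover $\Theta$.

Write $\mathbb B_w=\mathbb B(w,2r(w))$, and call $w,w'$ *neighbors* if $\mathbb B_w$ meets $\mathbb B_{w'}$. Neighbors satisfy $d(w,w')\le5r(w)$ and have comparable radii. So each point of $W$ has at most $C$ neighbors, and the balls $\mathbb B_w$ have bounded overlap. Take a smooth partition of unity $\{\eta_w\}$, with $\eta_w\ge0$ supported in $\mathbb B_w$ and $|Z^\alpha\eta_w|\le Cr(w)^{-|\alpha|}$ for $|\alpha|\le j+1$.

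The set $\mathcal N\cap\mathbb B_w$ is $5h$-dense in $\mathbb B_w$, and $5h\le\vartheta r(w)$. A maximal $\vartheta r(w)$-separated subset of it is therefore $2\vartheta r(w)$-dense in $\mathbb B_w$. Add $P\cap\mathbb B_w$ to this subset and call the result $G_w$. If $\mathbb B_w$ meets $P$, then $r(w)\le Ch$. Hence $|G_w|\le C$ in all cases.

*Step 2: quiet and busy points.* Put $P_w=P\cap\mathbb B(w,4d_w)$. Call $w\in W$ *quiet* if

$$
c_0d_w\ge5h/\vartheta\quad\text{and}\quad\operatorname{diam}P_w\le d_w, \tag{9}
$$

and *busy* otherwise. The first condition gives $c_0d_w\le r(w)\le d_w/50$. In particular, $w$ is busy if $\mathbb B_w$ meets $P$.

We claim that there are at most $C|P|$ busy points. Those violating the first condition are $ch$-separated and lie within $Ch$ of $P$, so there are at most $C|P|$ of them.

For the others, order $P$ as $t_1,t_2,\dots$, each point being farthest from its predecessors. Let $s_i$ be the distance from $t_i$ to its predecessors, with $s_1=\infty$. Every point of $P$ is within $d_w/2$ of the initial segment $\{t_i:s_i>d_w/2\}$. Since $\operatorname{diam}P_w>d_w$, two distinct points of this segment lie in $\mathbb B(w,5d_w)$. The later one, $t_i$, has $d_w/2<s_i\le10d_w$. Thus $r(w)\asymp s_i$ and $d(w,t_i)\le10s_i$. By volume, each $i$ arises from at most $C$ points $w$. This proves the claim.

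*Step 3: cells.* The cells are the singletons $\{w\}$ with $w$ busy, and the connected components of the quiet points under the neighbor relation. The neighbor graph on $W$ is connected and contains a busy point. So every quiet component has a busy neighbor, and there are at most $C|P|$ cells. Put $\Omega_R=\bigcup_{w\in R}\mathbb B_w$ and $\eta_R=\sum_{w\in R}\eta_w$.

Let $w$ be quiet and $w'$ a neighbor. Then $d(w,w')\le d_w/10$, and $P_w$ lies within distance $2d_w$ of $w$. Hence $P_w\subset P_{w'}$. By symmetry, $P_w$ is the same set $P_R$ for all $w$ in a quiet cell $R$.

Choose $o_R\in P_R$ for a quiet cell, and put $o_R=w$ for a busy cell $\{w\}$. In both cases

$$
d(t,o_R)\le Cr(w),\qquad t\in\mathbb B_w,\ w\in R. \tag{10}
$$

Call $w$ *exposed* if it is busy or has a busy neighbor. We show that a quiet cell $R$ has at most $C$ exposed points. Put $\Delta=\operatorname{dist}(P_R,P\setminus P_R)\in(0,\infty]$. Every $w\in R$ satisfies

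$$
d_w\ge ch,\qquad d_w\ge\operatorname{diam}P_R,\qquad 2d_w\le\Delta .
$$

If $w$ has a busy neighbor $w'$, one of three cases occurs.

- The first condition in (9) fails at $w'$. Then $d_w\asymp h$.
- The second fails and $P_{w'}=P_R$. Then $\operatorname{diam}P_R>0.9d_w$, so $d_w\asymp\operatorname{diam}P_R$.
- The set $P_{w'}$ contains a point outside $P_R$. Then $\Delta\le6d_w$, so $d_w\asymp\Delta$.

Since $r(w)\asymp d_w$, inequality (10) and a volume count allow at most $C$ points in each case.

Let $G_R$ be the union of the sets $G_{w'}$ over all $w'$ that are exposed points of $R$ or neighbors of such points. Neighbors lying in different cells are both exposed. Property (i) follows.

*Step 4: proof of (ii).* Suppose that $\Omega_R$ has diameter at least $s$ and meets $\mathbb B(o,s)$. By connectedness it contains two points of $\mathbb B(o,2s)$ at distance $s/3$. One of them is at least $s/6$ away from $o_R$. By (10), some $\mathbb B_w$ with $w\in R$ and $r(w)\ge cs$ meets $\mathbb B(o,2s)$. This ball covers a volume of at least $cs^n$ in $\mathbb B(o,3s)$. Bounded overlap gives (ii).

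*Step 5: proof of (iii).* Apply $Z^{\alpha_0}$, $|\alpha_0|\le j$, to $\sum_R\eta_R\psi_R$. The Leibniz rule gives the term $\sum_R\eta_RZ^{\alpha_0}\psi_R$ and a bounded number of terms

$$
\sum_R(Z^\alpha\eta_R)(Z^\beta\psi_R),\qquad|\alpha|\ge1,\quad|\alpha|+|\beta|\le j. \tag{11}
$$

By (10), $|\nabla\eta_R(t)|\le C/d(t,o_R)$. So Lemma 1(a) and (b) bound the squared $H^\sigma$-norm of the first term by $C\sum_R\|\psi_R\|_\tau^2$.

Let $R(w)$ be the cell containing $w$. Since $\sum_RZ^\alpha\eta_R=0$, expression (11) equals

$$
\sum_w\ \sum_{R\ne R(w)}\eta_w\,(Z^\alpha\eta_R)\,Z^\beta(\psi_R-\psi_{R(w)}).
$$

In a nonzero summand, $w$ has a neighbor in $R$. Then $R$ and $R(w)$ are adjacent and $G_w\subset G_R\cap G_{R(w)}$, so $\psi_R-\psi_{R(w)}$ vanishes on $G_w$. By Lemma 1(c), the summand has $H^\sigma$-norm at most $C(\|\psi_R\|_\tau+\|\psi_{R(w)}\|_\tau)$. Each cell occurs in at most $C$ nonzero summands, and their supports have bounded overlap. Lemma 1(a) completes the proof. □

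Property (ii) allows us to split the cells into groups of bounded size. The argument is the sphere separator method for families of low density [25], which we include for completeness.

**Lemma 3.** *For $0<\theta<1$, the family $\mathcal R$ can be partitioned into $\mathcal G_0,\mathcal G_1,\mathcal G_2,\dots$ with $|\mathcal G_0|\le\theta|\mathcal R|$ and $|\mathcal G_i|\le N_\theta$ for $i\ge1$, so that cells of $\mathcal G_i$ and $\mathcal G_{i'}$ are never adjacent when $1\le i<i'$. The number $N_\theta$ does not depend on $P$ or $\mathcal N$.*

*Proof.* Mark one point in each $\Omega_R$, the marks being distinct. Let $N\ge2$ and $0<\lambda<1$. While at least $N$ cells are unassigned, take a smallest closed ball containing at least $N$ of their marks. Let $o$ be its center and $s$ its radius. By minimality and a covering argument, $\mathbb B(o,4s)$ contains at most $CN$ of these marks.

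Choose $u$ uniformly in $[s,2s]$, and call an unassigned cell *cut* if $\Omega_R$ meets the sphere $\{d(\cdot,o)=u\}$. By (ii), at most $C\lambda^{-n}$ cells of diameter at least $\lambda s$ can be cut. At most $CN$ smaller cells can be cut, each with probability at most $\lambda$. So for some $u$ the number of cut cells is at most $C(\lambda^{-n}+\lambda N)$. This is at most $\theta N$ if we take $\lambda$ small and then $N$ large, depending on $\theta$.

Put the cut cells into $\mathcal G_0$. The other unassigned cells inside the sphere form a new group of at most $CN$ cells. By connectedness, the cells that remain lie outside the sphere, so they are not adjacent to this group. Each step assigns at least $N$ cells, whence $|\mathcal G_0|\le\theta|\mathcal R|$. The fewer than $N$ cells left at the end form the last group. □

## 4 Adding and Exchanging Centers

For $F\in L^2_\nu$ put $\widehat F(t)=\langle F,K_t\rangle$. By (1) and Hilbert space duality, $\widehat F\in H^\tau$ and

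$$
\|\widehat F\|_\tau\le D\|F\|,\qquad\Big|\sum_tc_t\psi(t)\Big|\le D\|\psi\|_\tau\Big\|\sum_tc_tK_t\Big\|\quad(\psi\in H^\tau). \tag{12}
$$

In particular, the sections are linearly independent.

We first bound the effect of many centers by that of a bounded number. The inequality is a block analogue of the submodularity ratio of [14]. We shall use it both for the local search and for the noise.

**Lemma 4.** *For $F\in L^2_\nu$ and $S,T\subset\mathcal N$ with $T\ne\emptyset$,*

$$
\|\Pi_{S\cup T}F\|^2\le C|T|\max_{B\subset\mathcal N,\ |B|\le b_0}\|\Pi_{S\cup B}F\|^2 .
$$

*Proof.* Apply Lemma 2 with $P=T$. Put $F_R=\Pi_{S\cup G_R}F$ and $\psi_R=\widehat{F_R}$. Then $\psi_R=\widehat F$ on $S\cup G_R$, so (iii) applies. By (i), the function $\psi=\sum_R\eta_R\psi_R$ equals $\widehat F$ on $S\cup T$. For $v=\sum c_tK_t\in V_{S\cup T}$, (12) gives

$$
\langle F,v\rangle=\sum_tc_t\psi(t)\le D\|\psi\|_\tau\|v\|\le C\Big(\sum_R\|F_R\|^2\Big)^{1/2}\|v\| .
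$$

There are at most $C|T|$ cells, and the lemma follows. □

The next lemma is the source of the factor $1+\varepsilon$. If an expansion is close to one with noticeably fewer terms, then a bounded number of its centers can be traded for fewer centers at small cost. Separators have been used in a related way for clustering [5], where the cost is a sum over points. Here all the centers interact, and we control the interaction by duality.

**Lemma 5.** *For $0<\varepsilon\le1$ there is $b(\varepsilon)\ge b_0$ with the following property. Let $S,T\subset\mathcal N$ with $|S|>(1+\varepsilon)|T|$, and let $f\in V_S$, $g\in V_T$. Then there are $A\subset S$ and $B\subset\mathcal N$ with $|B|<|A|\le b(\varepsilon)$, and $v\in V_{S\cup B}$, such that*

$$
f-v\in V_{(S\setminus A)\cup B},\qquad\|v\|^2\le C_\varepsilon\frac{\|f-g\|^2}{|S|}. \tag{13}
$$

*Proof.* Apply Lemmas 2 and 3 to $P=S\cup T$. As $|P|\le2|S|$, we have $|\mathcal G_0|\le C\theta|S|$. For $i\ge1$ define

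$$
P_i=P\cap\bigcup_{R\in\mathcal G_i}\Omega_R,\qquad A_i=S\cap P_i,\qquad B_i=(T\cap P_i)\cup\bigcup_{R'}G_{R'},
$$

where $R'$ runs over the cells of $\mathcal G_0$ adjacent to a cell of $\mathcal G_i$. The sets $P_i$ are disjoint. By Lemma 2(i),

$$
\sum_i|A_i|\ge|S|-b_0|\mathcal G_0|,\qquad\sum_i|B_i|\le|T|+C|\mathcal G_0| .
$$

Also $|S|-|T|\ge\varepsilon|S|/2$. Taking $\theta$ to be a small multiple of $\varepsilon$, we get $\sum_i(|A_i|-|B_i|)\ge\varepsilon|S|/4$. Each $A_i$ has at most $b(\varepsilon):=b_0N_\theta$ points. So the set $I=\{i\ge1:|A_i|>|B_i|\}$ satisfies

$$
|I|\ge\frac{\varepsilon|S|}{4b(\varepsilon)}. \tag{14}
$$

Write $f-g=\sum_{t\in P}c_tK_t$. For $i\in I$ put

$$
u_i=\sum_{t\in A_i\setminus B_i}c_tK_t,\qquad v_i=u_i-\Pi_{B_i}u_i .
$$

The set $A_i\setminus B_i=P_i\setminus B_i$ misses $T$, so on this set $c_t$ is the coefficient of $f$. Therefore $f-v_i\in V_{(S\setminus A_i)\cup B_i}$.

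Let $\psi_R=\widehat{v_i}$ if $R\in\mathcal G_i$ with $i\in I$, and let $\psi_R=0$ for all other cells. Since $\widehat{v_i}$ vanishes on $B_i$, the hypothesis of Lemma 2(iii) holds. So $\psi=\sum_R\eta_R\psi_R$ satisfies

$$
\|\psi\|_\tau^2\le CN_\theta\sum_{i\in I}\|v_i\|^2 .
$$

We now evaluate $\psi$ on $P$. Let $i\in I$. A point $t\in P_i\setminus B_i$ lies in no $\Omega_{R'}$ with $R'\in\mathcal G_0$, since otherwise $t\in G_{R'}\subset B_i$. Hence $\psi(t)=\widehat{v_i}(t)$. On $P_i\cap B_i$ we have $\widehat{v_i}=0$, and so $\psi=0$. At all remaining points of $P$, $\psi$ vanishes by construction. By (12),

$$
\sum_{i\in I}\|v_i\|^2=\sum_{i\in I}\langle v_i,u_i\rangle=\sum_{t\in P}c_t\psi(t)\le D\|\psi\|_\tau\|f-g\| .
$$

It follows that $\sum_{i\in I}\|v_i\|^2\le CN_\theta\|f-g\|^2$. By (14), the smallest $v_i$ satisfies (13). □

We can now describe the local minima of (6).

**Theorem 5.** *Assume (1). The procedure $\mathrm{Select}(F,\gamma)$ makes at most $2|\mathcal N|$ moves. Let $S$ be its output and $f=\Pi_SF$. For every nonempty $T\subset\mathcal N$ and every $g\in V_T$,*

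$$
\|\Pi_{S\cup T}(F-f)\|^2\le C\gamma|T|, \tag{15}
$$

$$
\gamma|S|\le2\gamma|T|+C\|f-g\|^2, \tag{16}
$$

$$
Q_\gamma(S)\le CQ_\gamma(T). \tag{17}
$$

*Proof.* The starting value of $Q_\gamma$ exceeds its minimum by at most $\gamma|\mathcal N|$. This bounds the number of moves.

Put $b=b(1)$. Adding a set $B$ to $S$ lowers the squared error by $\|\Pi_{S\cup B}(F-f)\|^2$. By the stopping rule,

$$
\|\Pi_{S\cup B}(F-f)\|^2\le(b+1)\gamma\qquad\text{if }|B|\le b. \tag{18}
$$

Lemma 4, applied to $F-f$, gives (15).

For (16) we may assume $|S|>2|T|$. Take $A,B,v$ from Lemma 5 with $\varepsilon=1$. The corresponding move saves at least one center. So the stopping rule and (18) give

$$
\gamma/2\le\|F-f+v\|^2-\|F-f\|^2\le2\sqrt{(b+1)\gamma}\,\|v\|+\|v\|^2 .
$$

Thus $\|v\|^2\ge c\gamma$, and (13) gives (16).

Finally take $g=\Pi_TF$. From $\|f-g\|^2=\langle F-g,f-g\rangle-\langle F-f,f-g\rangle$ and (15) we obtain

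$$
\|f-g\|\le\|F-g\|+C\sqrt{\gamma|T|}.
$$

Together with (16) and the triangle inequality, this proves (17). □

## 5 Analysis of the Error

We begin with the deterministic result.

*Proof of Theorem 4.* Let $S^0=\mathrm{Select}(F,e^2/k)$. That search starts from $\mathcal N$, so

$$
\|F-\Pi_{S^0}F\|^2\le\|F-\Pi_{\mathcal N}F\|^2+e^2|\mathcal N|/k .
$$

Hence $Q^*(S^0)-\min Q^*\le(1+\Lambda_\varepsilon)|\mathcal N|/k$, and at most $(1+\Lambda_\varepsilon)|\mathcal N|$ further moves are made.

Now let $T$ be as in the theorem. We may assume it is nonempty. By (17) we have $\|F-\Pi_{S^0}F\|^2\le Ce^2$ and $|S^0|\le Ck$. The final set $S$ therefore satisfies

$$
Q^*(S)\le Q^*(S^0)\le\log(Ce^2)+C\Lambda_\varepsilon .
$$

This proves the error bound.

Suppose that $|S|>(1+\varepsilon)k$. Put $f=\Pi_SF$, $g=\Pi_TF$, $b=b(\varepsilon)$ and $\mathcal E=\|F-f\|^2+e^2$. Then $\|f-g\|^2\le2\mathcal E$. Lemma 5 gives $A,B,v$ with

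$$
\|v\|^2\le\Gamma\mathcal E/k,
$$

where $\Gamma$ is twice the constant in (13) and does not depend on $\Lambda_\varepsilon$.

Adding $B$ to $S$ does not lower $Q^*$ by more than $1/k$. Since $\log(1-s)\le-s$, this implies

$$
\|\Pi_{S\cup B}(F-f)\|^2\le(\Lambda_\varepsilon b+1)\mathcal E/k .
$$

As $v\in V_{S\cup B}$, we get $|\langle F-f,v\rangle|\le\sqrt{\Gamma(\Lambda_\varepsilon b+1)}\,\mathcal E/k$.

The move to $(S\setminus A)\cup B$ saves at least one center, and the new span contains $f-v$. So this move changes $Q^*$ by at most

$$
\frac{2|\langle F-f,v\rangle|+\|v\|^2}{\mathcal E}-\frac{\Lambda_\varepsilon}k\le\frac{2\sqrt{\Gamma(\Lambda_\varepsilon b+1)}+\Gamma-\Lambda_\varepsilon}{k}.
$$

We fix $\Lambda_\varepsilon$ so large that the last numerator is less than $-1$. This contradicts the stopping rule, so $|S|\le(1+\varepsilon)k$. □

We turn to the sample error. We use the median-of-means bound (see [28]). For $m'\ge L$ independent copies of a variable with variance at most $s^2$, a median of $L$ block averages of size $\lfloor m'/L\rfloor$ is within $s\sqrt{8L/m'}$ of the mean with probability at least $1-e^{-L/8}$.

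Step 2 of the algorithm enforces constraints like those of the Dantzig selector [13]. Lemma 4 converts them into a bound on every sparse subspace.

**Lemma 6.** *There is a constant $\Lambda\ge1$ such that the following holds in round $i$ with probability at least $1-\delta/m$, conditionally on the earlier rounds. For all $k\ge1$, all $T\subset\mathcal N$ with $1\le|T|\le k$ and all $g\in U+V_T$,*

$$
\|f_i-g\|\le q\|f_{i+1}-f_\rho\|+C\big(\|f_\rho-g\|+\omega_i\sqrt k\big), \tag{19}
$$

$$
\omega_i^2|S_i|\le2k\omega_i^2+C\Lambda^{-1}\|f_i-g\|^2 . \tag{20}
$$

*Proof.* Write $\omega=\omega_i$, $S=S_i$ and $p=d\rho_X/d\nu$. Define

$$
\bar F=\pi f_{i+1}+D^{-1}p\,(f_\rho-\pi f_{i+1}).
$$

By (2), $D^{-2}\le p/D\le1$. Truncation does not increase the pointwise distance to $f_\rho$. Hence

$$
|\bar F|\le M,\qquad\|\bar F-f_\rho\|\le q^2\|f_{i+1}-f_\rho\| . \tag{21}
$$

Each feature has norm one. So the variable (8) has mean $\langle\bar F,\phi\rangle$ and variance at most $M^2+4M^2/D\le5M^2$. By the choice of $L$ and a union bound, with probability at least $1-\delta/m$,

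$$
|\mu_\phi-\langle\bar F,\phi\rangle|\le\omega\qquad\text{for all }\phi\in\Phi .
$$

We work on this event.

Each update in Step 2 adds $\omega$ times a unit vector whose inner product with $\bar F-F$ exceeds $2\omega$. It thus lowers $\|\bar F-F\|^2$ by at least $3\omega^2$. Since $M^2/(3\omega^2)<m$, the loop ends before its cap is reached. At that point $|\langle F-\bar F,\phi\rangle|\le4\omega$ for every $\phi\in\Phi$.

Consequently $\|\Pi_U(F-\bar F)\|\le C\omega$, and $\|\Pi_B(F-\bar F)\|\le C\omega$ whenever $|B|\le b_0$. Lemma 4, with its first set empty, gives

$$
\|\Pi_{T'}(F-\bar F)\|\le C\omega\sqrt{|T'|}\qquad\text{for every }T'\subset\mathcal N. \tag{22}
$$

Put $v=f_i-g\in U+V_{S\cup T}$. Since $U$ is orthogonal to the sections, (16) with $\gamma=\Lambda\omega^2$ gives (20), with $C$ independent of $\Lambda$. Next write

$$
\|v\|^2=\langle f_i-F,v\rangle+\langle F-\bar F,v\rangle+\langle\bar F-g,v\rangle .
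$$

The function $f_i-F$ is orthogonal to $U$. We bound the three terms by (15), (22) and (21), respectively, and obtain

$$
\|v\|\le C\omega\sqrt{\Lambda k}+C\omega\sqrt{|S|+k}+q^2\|f_{i+1}-f_\rho\|+\|f_\rho-g\| .
$$

By (20), the second term is at most $C\omega\sqrt k+C_1\Lambda^{-1/2}\|v\|$, with $C_1$ independent of $\Lambda$. Fix $\Lambda$ so that $1-C_1\Lambda^{-1/2}\ge q$. Moving this multiple of $\|v\|$ to the left and dividing by $q$ gives (19). □

*Proof of Theorem 2.* We have $|\mathcal N|\le m^C$ and $|\Phi|\le m^C$. Hence $L\asymp\log(m/\delta)$. There are at most $m$ rounds. Each move of Select requires solving at most $m^C$ least squares problems of size at most $m^C$. By Theorem 5, the total running time is $m^C$.

By (12) and the embedding of $H^\tau$ into the Hölder space $C^\kappa$,

$$
\|K_t-K_{t'}\|\le Cd(t,t')^\kappa .
$$

Take a near minimizer in (3) and move its centers to the nearest points of $\mathcal N$. This changes it by at most $CMm^ah^\kappa\le CM/m$. So for each $k$ there are $T\subset\mathcal N$ with $1\le|T|\le k$ and $g_k\in U+V_T$ such that

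$$
\|f_\rho-g_k\|\le E_k+CM/m . \tag{23}
$$

With confidence $1-\delta$, the conclusion of Lemma 6 holds in every round. For $i<J$ we have $m_i\ge(1-q)q^im/2$, so $\omega_i\le Cq^{-i/2}M\sqrt{L/m}$. By (19) and (23),

$$
\|f_i-f_\rho\|\le q\|f_{i+1}-f_\rho\|+C\Big(E_k+q^{-i/2}M\sqrt{kL/m}\Big).
$$

Since $m_J<L$, we also have $q^J\le\min\{1,CL/m\}\le C\sqrt{L/m}$. Iterating from $\|f_J-f_\rho\|\le M$ and summing two geometric series gives

$$
\|f^{\mathbf z}-f_\rho\|\le C\Big(E_k+M\sqrt{kL/m}\Big)\qquad\text{for all }k\ge1. \tag{24}
$$

If $J=0$, then $N^{\mathbf z}=0$. Otherwise $\omega_0^2\asymp M^2L/m$, and (20) with $i=0$ and $g=g_k$ bounds the second term on the left of (5). This proves the theorem. □

## 6 Nearly Optimal Sparsity with Optimal Rates

*Proof of Theorem 1.* The bound on the number of terms holds by construction. The running time follows from Theorems 2 and 4.

Work on the event where (24) holds, and put $e_*=\|f^{\mathbf z}-g_k\|$. The function $F^{\mathbf z}$ is within $e_*$ of $g_k-\Pi_Ug_k$, which has at most $k$ centers, all in $\mathcal N$. So the hypothesis of Theorem 4 holds for every $e\ge\min\{e_*,\|F^{\mathbf z}\|\}$.

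One of the values tried by the algorithm satisfies this and is at most $\max\{2e_*,2^{-m}\|F^{\mathbf z}\|\}$. Therefore

$$
\|f_k^{\mathbf z}-f^{\mathbf z}\|\le C_\varepsilon\big(e_*+2^{-m}\|F^{\mathbf z}\|\big).
$$

Since $\|F^{\mathbf z}\|\le M+\|f^{\mathbf z}-f_\rho\|$, the bounds (23) and (24) give (4). □

*Proof of Theorem 3.* (a) Let $\Theta=\mathbb S^n/\{\pm1\}$ and $K(x,\pm t)=|t\cdot x|$. Let $U$ be the space of linear functions. The sections are even, so they are orthogonal to $U$.

By the Funk–Hecke formula, this kernel acts on spherical harmonics of even degree $l$ by a multiplier. These multipliers are all nonzero and have absolute value of order $(1+l)^{-(n+3)/2}$ [4, Appendix D]. The even spherical harmonics are exactly the Laplace–Beltrami eigenfunctions of $\Theta$. So (1) holds with $\tau=(n+3)/2$, after enlarging $D$ if necessary.

The identity $2(t\cdot x)_+=|t\cdot x|+t\cdot x$ shows that $E_k\le E_k^{\rm net}$. It also shows that a function with $N$ terms is a network of width $N$ plus a linear function, and a linear function needs two neurons. Now apply Theorem 1.

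(b) Put

$$
k'=\lfloor k/3\rfloor,\qquad N'=\Big\lceil\frac{2m}{k'\log(m/k)}\Big\rceil,\qquad N=k'N' .
$$

Then $N'\ge\sqrt{m/k}\ge16$ and $N\le4m/\log(m/k)\le m$. For $i=1,\dots,N$, let $u_i$ be the unit vector at angle $\pi i/N$ in the first coordinate plane, and let $w_i$ be its rotation by a right angle. With $s=\tan(\pi/(2N))$, define

$$
\chi_i(x)=\frac{((w_i+su_i)\cdot x)_+-2(w_i\cdot x)_++((w_i-su_i)\cdot x)_+}{s}=\Big(|u_i\cdot x|-\frac{|w_i\cdot x|}s\Big)_+ .
$$

These functions take values in $[0,1]$ and are positive on disjoint double wedges of measure $1/N$. They satisfy $c/N\le\|\chi_i\|^2\le1/N$. Each is a network of width three whose coefficients have absolute sum at most $4N$.

Divide the indices into $k'$ groups of size $N'$. Choose one index from each group, uniformly and independently. Let $f_\rho$ be $M/2$ times the sum of the chosen $\chi_i$, and let $y\in\{\pm M\}$ have conditional mean $f_\rho(x)$. This network has width at most $k$ and coefficient sum at most $2Mk'N\le Mm^2$. Hence $E_k^{\rm net}=0$.

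Fix a group and condition on the choices in the other groups. Compare the law of $\mathbf z$ with the law obtained by omitting this group's term. The Kullback–Leibler divergence is at most

$$
\frac{m\|\chi_i\|^2}4\le\frac m{4N}\le\frac{\log(m/k)}8\le\frac{\log N'}4 .
$$

By Fano's inequality, every guess of the chosen index is wrong with probability at least $1-\frac14-\frac{\log2}{\log N'}\ge\frac12$.

Given the output $f$, guess in each group the index for which $M\chi_i/2$ is closest to $f$ on that group's wedges. A wrong guess forces a squared error of at least $cM^2/N$ on those wedges. The expected number of wrong guesses is at least $k'/2$. So with probability at least $1/3$ there are at least $k'/4$ of them, and then

$$
\|f-f_\rho\|^2\ge\frac{cM^2k'}N\ge c\,\frac{M^2k\log(m/k)}m .
$$

This probability is an average over the chosen indices, so the same bound holds for some fixed choice. □

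## 7 Discussion and Open Questions

No sparsity of $f_\rho$ is assumed in our results. If $E_k=O(k^{-r})$ uniformly in $m$ for $k\le m$, then for fixed $\delta$ Theorem 2 gives a squared error of order $(\log m/m)^{2r/(2r+1)}$ with $O((m/\log m)^{1/(2r+1)})$ terms. The exponent $r$ is not used by the algorithm.

If $E_k=0$ for some unknown $k\le m$, one can take the least $k'$ for which

$$
\|f_{k'}^{\mathbf z}-f^{\mathbf z}\|^2\le C_\varepsilon M^2k'\log(m/\delta)/m .
$$

For a large enough constant, (4) and (5) show that $k'\le k$. So both the bound $(1+\varepsilon)k$ and the rate are kept without knowledge of $k$.

In Example 1 the centers can be taken from the data. With high probability, a sufficiently large polynomial number of unlabeled inputs is $h$-dense, and a maximal $h$-separated subset of them is then an $h$-net. The output is then sparse in the sections $K_{x_i}$, in the semi-supervised setting proposed in [24].

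Theorem 3(a) also applies to networks without biases under standard Gaussian inputs in $\mathbb R^{n+1}$ and centered noise of bounded variance. One keeps the observations with $|x|\ge1$ and replaces $(x,y)$ by $(x/|x|,y/|x|)$.

The results have several limits. The constants and the degree of the polynomial running time depend on the dimension and on $\varepsilon$, and the algorithm is not practical as it stands. Condition (1) excludes the Gaussian kernel, and we have not treated manifolds with boundary.

We do not know whether the factor in front of $E_k^2$ in (4) can be brought close to one while keeping $(1+\varepsilon)k$ terms. Nor do we know whether (4) can be reached in polynomial time with exactly $k$ terms.
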